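# On Computation with Pulses and Incommensurable Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free networks of spiking neurons whose response and threshold functions are piecewise constant, and which receive digital input online. Maass and Ruf showed that such networks are finite automata if their time constants are rational, and that an irrational time constant lets them simulate counters. We ask whether counting is all that irrational time constants provide.

The answer is no. These networks are real-time equivalent to infinite chains of finite automata in which each automaton runs at half the speed of its predecessor. Algebraic time constants correspond exactly to chains with a uniform initial state, and $\mathbf Q(\sqrt2)$ already yields their full power. In polynomial time the algebraic networks decide precisely the languages of one-way logarithmic space.

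For irrational $\beta$, time constants from $\mathbf Q+\mathbf Q\beta$ suffice to simulate all algebraic networks in linear time if and only if $\beta$ is not a Liouville number. Finally, with finitely many randomly chosen time constants, a network can compare two strings in linear time with arbitrarily small one-sided error.

## 1 Introduction

A network of spiking neurons can store information in the relative timing of its spikes. How much of this information it can use depends on the shape of its pulses. With linearly rising and falling pulses, a finite network can simulate any Turing machine in real time [Maass 96]. Piecewise constant pulses, which are natural in electronic implementations, are much weaker.

Maass and Ruf [Maass 99] showed that networks with piecewise constant pulses are real-time equivalent to the $N^-$-RAM. This is a machine that can copy and compare real numbers and add constants to them. For digital input they obtained three further results.

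- With rational parameters the networks are equivalent to finite automata.
- With irrational parameters they can simulate counters, and hence, slowly, Turing machines.
- Whatever the parameters, they cannot decide in polynomial time whether two strings are equal.

The second result uses an irrational number $\beta$ only through the fact that $n\beta \bmod 1$ vanishes just for $n=0$. But a network can also observe the *order* of the numbers $n\beta \bmod 1$. We therefore ask: *is such a network more than a counter machine, and if so, which digital machine is it?* We are not aware of earlier work on this question.

We answer it up to real-time equivalence. Rational time constants give one finite automaton. Algebraic time constants give an infinite chain of automata with speeds $1,\frac12,\frac14,\dots$, and arbitrary real time constants give such a chain with arbitrary initial states (Theorem 3.3). This is strictly more than any fixed number of counters can do in linear time. Whether a particular irrational number supplies the additional power depends on how well it can be approximated by rationals (Theorem 4.2).

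Apart from [Maass 99], the closest earlier work concerns counter machines. Their time complexity was related to the space complexity of Turing machines in [Fischer 68]. Vitányi simulated them in real time on one oblivious tape, by updating high-order information less and less often [Vitányi 85]. Our Theorem 3.1 uses this scheduling idea, but has to decide the signs of irrational linear forms instead of testing integers for zero. For that purpose we adapt the branching method of [Lenstra 83].

The converse, Theorem 3.2, uses the technique of self-simulation from [Gács 86] and [Durand 12]. Here it is applied to the digits of finitely many real numbers. Geometrically decreasing clock rates occur in the clockwork networks of [Koutník 14]. Corollary 3.6 is in the spirit of the hierarchy that [Balcázar 97] obtained from the information content of weights in analog neural nets.

Section 2 fixes the models. Section 3 proves the characterization and derives its consequences. Section 4 treats Liouville, non-Liouville and random time constants.

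## 2 Basic Definitions and Assumptions

We use spiking neuron networks (SNNs) as defined in Section 2 of [Maass 99]. A neuron fires when the weighted sum of the response functions triggered by earlier spikes reaches its threshold. The threshold is a function of the time since the neuron last fired. There is no noise, and every spike counts as one step.

A *step SNN* is an SNN whose response and threshold functions are piecewise constant with finitely many pieces. Its *time constants* are the points where these functions jump, together with the rational delay after which a requested input arrives. In particular the synaptic delays are time constants. Weights and pulse heights are unrestricted.

All devices are deterministic and work *online*. In a step a device may request the next symbol of its input, and it may emit an output symbol. Both alphabets are finite.

We say that $\mathcal M'$ *simulates* $\mathcal M$ if, on every input, the computation of $\mathcal M'$ can be cut into consecutive pieces such that the $n$th piece has the same input and output events as the $n$th step of $\mathcal M$. The simulation is in *real time* if the pieces have bounded length. It is in *linear time* if the first $n$ pieces have total length $O(n)$. These bounds must not depend on the input.

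**Definition 2.1 ($N^-$-RAM).** *An $N^-$-RAM has a finite program and finitely many real registers. The registers start at $0$ and stay in a bounded interval. An instruction adds a constant to a register, copies a register, branches on the comparison of two registers, reads a symbol, or writes a symbol.*

The accumulator in the original definition affects running times only by a constant factor. We need one result about SNNs.

**Fact 2.2 ([Maass 99], Theorems 3.1 and 3.2, in the online form used for their Theorem 4.3).** *Let $\Gamma\subseteq\mathbf R$ be a $\mathbf Q$-vector space containing $1$. Step SNNs with time constants in $\Gamma$ are real-time equivalent to $N^-$-RAMs with constants in $\Gamma$.*

The space $\Gamma$ is not mentioned in [Maass 99], but both constructions there preserve it. The simulating RAM needs to add only time constants and rational shifts, since the finitely many values of the potentials can be kept in its finite control. The simulating SNN can use rectangular pulses of rational length. Its delays are then rational combinations of $1$ and the constants of the RAM.

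Let $\nu(t)$ be the exponent of the largest power of $2$ dividing $t$.

**Definition 2.3 (chain).** *A chain consists of cells $0,1,2,\dots$ with states $q_0,q_1,\dots$ in a finite set $Q$, and a rule $\delta:Q^3\to Q$. In step $t=1,2,\dots$ only cell $j=\nu(t)$ is active. It replaces $q_j$ by $\delta(q_{j-1},q_j,q_{j+1})$.*

*For cell $0$, the argument $q_{-1}$ is the next input symbol if $q_0$ is a designated reading state, and a blank otherwise. The new state of cell $0$ may prescribe an output symbol.*

*The initial states form an arbitrary sequence that does not depend on the input. The chain is* uniform *if all cells $j\ge1$ start in the same state.*

Cell $j$ is thus active once in every $2^{j+1}$ steps. Turing machines can use the cells as tape squares, with the head passed between neighbours by a handshake. A Turing machine step at cell $j$ then takes $O(2^j)$ steps of the chain.

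## 3 Characterization of the Power of Step SNNs with Irrational Time Constants

**Theorem 3.1** *Every $N^-$-RAM can be simulated in real time by a chain. If its constants are algebraic, the chain can be chosen uniform.*

**Proof** The next $r$ steps of the RAM depend on only $O(\log r)$ bits of information about its registers. We keep this information for a rapidly growing sequence of values of $r$, and refresh each copy from the next larger one.

Let $\beta_1,\dots,\beta_d$ be a basis of the additive group generated by the constants. For $\lambda\in\mathbf Z^d$ put $\langle\lambda\rangle=\sum_i\lambda_i\beta_i$ and $|\lambda|=\max_i|\lambda_i|$. Note that $\langle\lambda\rangle=0$ only for $\lambda=0$. By splitting instructions we may assume that only the numbers $\pm\beta_i$ are added.

After the steps $t+1,\dots,t'$, each register $x_a$ holds the old value of some register plus a number $\langle\mu_a\rangle$ with $|\mu_a|\le t'-t$. We call the list of these old registers and vectors the *effect* $E(t,t')$. Effects of consecutive intervals are composed by substitution and addition.

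Call $g\in\mathbf Z^d$ a *model of radius $r$* if $\operatorname{sign}(\lambda\cdot g)=\operatorname{sign}\langle\lambda\rangle$ for all $|\lambda|\le r$.

*Claim 1. For each integer $r\ge1$ there is a model of radius $r$ with $|g|\le d!\,r^d$. If the $\beta_i$ are algebraic, a model of radius $2^s$ with $O(s)$ bits can be computed in time polynomial in $s$ and space $O(s)$.*

The first part is the usual bound on integer weights [Muroga 61]. Consider the inequalities $\lambda\cdot\xi\ge1$ for all $|\lambda|\le r$ with $\langle\lambda\rangle>0$. A large multiple of $(\beta_1,\dots,\beta_d)$ satisfies them. Their solution set contains no line, so it has a vertex. Apply Cramer's rule to this vertex and clear the denominator.

For algebraic $\beta_i$, Liouville's inequality gives a constant $c$ with $|\langle\lambda\rangle|\ge2^{-cs}$ for $0<|\lambda|\le2^s$. For a sufficiently large constant $c'$, any integer vector within distance $1$ of $2^{c's}(\beta_1,\dots,\beta_d)$ in each coordinate is therefore a model. It can be found by bisection. This proves Claim 1.

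A pair $(\mu,\sigma)\in\mathbf Z^d\times\{-1,0,1\}$ is an *$r$-code* of a real number $y$ if, for all $|\lambda|\le r$,

$$
\operatorname{sign}(y-\langle\lambda\rangle)=
\begin{cases}\operatorname{sign}\langle\mu-\lambda\rangle&\text{if }\lambda\ne\mu,\\ \sigma&\text{if }\lambda=\mu.\end{cases}
$$

Codes can be *translated*: if $|\mu_0|\le r$, then $(\mu+\mu_0,\sigma)$ is an $(r-|\mu_0|)$-code of $y+\langle\mu_0\rangle$. They can also be shortened.

*Claim 2. Suppose we are given $r\ge1$, an $r$-code $(\mu,\sigma)$ of $y$, and a model $g$ of radius at least $2|\mu|$, all with $O(s)$ bits. Then an $r$-code $(\mu',\sigma')$ of $y$ with $|\mu'|\le2r$ can be computed in time polynomial in $s$ and space $O(s)$.*

We first describe a search procedure. Given integers $v\le u$, it either finds $\lambda$ with $|\lambda|\le2r$ and $v\le\lambda\cdot g\le u$, or correctly reports that there is no such $\lambda$ with $|\lambda|\le r$. The map

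$$
\lambda\longmapsto\Big(\frac{\lambda}{r},\ \frac{2\lambda\cdot g-u-v}{u-v+1}\Big)
$$

sends $\mathbf Z^d$ to a coset of a lattice in $\mathbf R^{d+1}$. It therefore suffices to solve the following problem for a rational coset $p+\Lambda$ of rank $e\le d$: find a point of the coset in $[-2,2]^d\times[-1,1]$, or report that it has no point in the cube $W=[-1,1]^{d+1}$.

We use recursion on $e$. The case $e=0$ is trivial. For $e\ge1$, the algorithm of [Lenstra 82] (Propositions 1.6 and 1.26) computes a basis $b_1,\dots,b_e$ of $\Lambda$ with $\|b_i\|\le2^{(e-1)/2}\|b_e^*\|$ for all $i$. Here $b_e^*$ is the component of $b_e$ orthogonal to the other basis vectors. In fixed dimension this algorithm takes polynomial time and stores a bounded number of rationals with $O(s)$ bits. There are two cases.

- *Some $\|b_i\|$ exceeds $1/d$.* Then $\|b_e^*\|$ is bounded below by a constant. Projection onto $b_e^*$ shows that only a bounded, computable range of the cosets $p+nb_e+\sum_{i<e}\mathbf Zb_i$ can meet $W$. We treat these recursively.

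- *All $\|b_i\|$ are at most $1/d$.* We look for a real point $z\in W$ in the affine span of the coset, which is a linear program of constant size. If there is none, we report this. Otherwise take a fundamental parallelepiped of the coset that contains $z$. Its vertices are within distance $1$ of $z$, and $z$ is a convex combination of them. If $z_{d+1}\ge0$, some vertex has last coordinate in $[z_{d+1}-1,z_{d+1}]$, and this vertex is a solution. The case $z_{d+1}<0$ is symmetric.

Now we shorten the code. If $|\mu|\le2r$ there is nothing to do. Otherwise it suffices to find $|\mu'|\le2r$ such that no $\langle\lambda\rangle$ with $|\lambda|\le r$ lies strictly between $\langle\mu'\rangle$ and $\langle\mu\rangle$, and to put $\sigma'=\operatorname{sign}\langle\mu-\mu'\rangle$. All comparisons involved are decided correctly by $g$. By symmetry assume $\mu\cdot g>0$.

Start with $\mu'=0$ and $u=\mu\cdot g$. We maintain that $\mu'\cdot g\le u$ and that no $|\lambda|\le r$ satisfies $u<\lambda\cdot g\le\mu\cdot g$. While $\mu'\cdot g<u$, run the search with $v=\lceil(\mu'\cdot g+u)/2\rceil$. If it finds a vector, make this the new $\mu'$. If not, replace $u$ by $v-1$. Each round at least halves $u-\mu'\cdot g$, so after $O(s)$ rounds $\mu'$ is as required. This proves Claim 2.

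*The processors.* For $i\ge3$ let $R_i=2^{2^i}$. The cells $j$ with $2^{i-3}\le j<2^{i-2}$ form the tape of a Turing machine $P_i$. With a sufficiently large fixed state set, $P_i$ can store any prescribed constant multiple of $\log R_i$ bits.

A *view* $V_i(t)$ is a list of $5R_i$-codes with $|\mu|\le10R_i$, one for each difference $x_a-x_b$ after step $t$ of the RAM. For $V_i(0)$ we take the codes $(0,0)$.

The processor $P_i$ performs one job for every positive multiple $t$ of $R_i$. It is handed $E(t-R_i,t)$ and has to leave $V_i(t)$ as its result. Put

$$
t''=R_{i+1}\lfloor t/R_{i+1}\rfloor,\qquad t'=\max(0,\,t''-R_{i+1}).
$$

Between jobs $P_i$ keeps $t\bmod R_{i+1}$, the view $V_{i+1}(t')$, and the effects $E(t',t'')$ and $E(t'',t)$. A job has three parts.

1. $P_i$ appends the new effect to the last stored one.
2. If $R_{i+1}$ divides $t$, it makes an *exchange* with $P_{i+1}$. It fetches $V_{i+1}(t-R_{i+1})$, hands over $E(t-R_{i+1},t)$, and starts the job of $P_{i+1}$ for $t$. It updates its own records accordingly.
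3. It translates the codes in $V_{i+1}(t')$ by means of $E(t',t)$. Since $t-t'<2R_{i+1}$, this gives $R_{i+1}$-codes with $|\mu|\le14R_{i+1}$ for all differences after step $t$. As $R_{i+1}\ge5R_i$, Claim 2 turns them into $V_i(t)$.

In its first exchange $P_i$ also marks off and initializes the tape of $P_{i+1}$, which is twice as long as its own. Part 3 needs a model of radius $28R_{i+1}$. By Claim 1 this model fits into the initial states of the cells of $P_i$. In the algebraic case $P_i$ computes it instead, and the chain is uniform.

Cell $0$ holds the control state of the RAM. It carries out parts 1 and 2 with $P_3$, taking the effect of one RAM step at a time. Thus it always knows $V_3(t')$ and $E(t',t)$ for some $t'$ with $t-t'<2R_3$. This finite amount of information determines the outcome of the next comparison.

*The schedule.* A job of $P_i$ consists of polynomially in $2^i$ many Turing machine steps, all on cells $j<2^{i-1}$. It therefore takes at most

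$$
D_i=2^{O(i)}R_i^{1/2}
$$

steps of the chain. Let the constant $D_2$ bound the duration of a RAM step at cell $0$, including a possible exchange. Choose an even constant $c>D_2$ with $D_2+\dots+D_i\le cR_i$ for all $i\ge3$. Cell $0$ begins step $t$ of the RAM in step $ct+1$ of the chain.

By induction on time, the job of $P_i$ for $t$ ends by step $ct+D_2+\dots+D_i\le c(t+R_i)$. The next exchange with $P_i$ from below begins only after this step. Hence every exchange finds its partner idle and the required view ready. ■

The converse is less expected. A fixed number of registers has to serve infinitely many cells, and work on a slow cell must never hold up the faster ones.

**Theorem 3.2** *Every chain can be simulated in real time by an $N^-$-RAM. If the chain is uniform, all constants can be chosen in $\mathbf Q(\sqrt2)$.*

**Proof** Let $\theta=5\sqrt2-7\approx0.071$. Then

$$
\theta^2=1-14\theta. \tag{1}
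$$

We construct a program with $k=2^\ell$ registers. It simulates $\ell$ cells, and it also simulates a copy of itself that is $k$ times slower and whose registers are scaled by $\theta$.

A *simple program* has a finite control and registers $x_1,\dots,x_k$. Each control state carries one of the following instructions. The next state depends on the present state and the answer, if there is one.

- $\mathrm{ADD}(a,\gamma)$, with $\gamma\in\{0,\pm1,\pm\theta\}$, adds $\gamma$ to $x_a$. It answers whether now $x_a\ge0$.
- $\mathrm{GET}$ receives an element of $Q$ from outside as its answer.
- $\mathrm{PUT}(q)$ sends $q\in Q$ to the outside.

*Inner registers.* Suppose that

$$
x_a=y_a+\theta z_a,\qquad y_a\in\{-1,1\},\quad |z_a|\le2. \tag{2}
$$

We regard $y_1,\dots,y_k$ as a *tape* of $k$ bits and $z_1,\dots,z_k$ as *inner registers*. The bit $y_a$ is the sign of $x_a$, so it can be read in one step. It is flipped by adding $-y_a$ twice.

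An instruction $\mathrm{ADD}(a,\gamma)$ on the inner registers is executed as follows. Read $y_a$ and subtract it. Add $\theta\gamma$ and note the answer. Then add $y_a$ again. If $\gamma=\pm\theta$, we use (1) and add $\theta\gamma$ by adding $\pm1$ once and $\mp\theta$ fourteen times.

Each of these operations takes a bounded number of steps. Provided that $|z_a|\le2$ before and after the operation, we have $|x_a|\le1+2\theta<2$ throughout it.

*The program $U_k$.* Fix a universal one-tape Turing machine $T$ with polynomial overhead. Started on a record $(e,D)$, it replaces the data $D$ by the result of running the program $e$ on $D$, keeps $e$, and erases its scratch work. We encode each tape square of $T$ by a fixed number of the bits $y_a$. The record begins with four fields of $D$ in a fixed format: *in*, *out*, *instruction* and *answer*.

The simple program $U_k$ repeats the following *round*.

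1. Execute GET and write the result into *in*.
2. Run $T$ on the tape until it halts, for at most $\sqrt k$ steps.
3. If *instruction* is not empty, execute it on the inner registers and write the result into *answer*.
4. PUT the content of *out*.
5. Idle, using $\mathrm{ADD}(1,0)$, until the round has taken exactly $k$ steps.

Parts 1–4 take $O(\sqrt k)$ steps, so this is possible for large $k$. A control state of $U_k$ consists of a line number, a state of $T$, and boundedly many symbols and counters up to $k$. It therefore has $O(\log k)$ bits. One algorithm, independent of $k$, computes the instruction and the successor of a control state in time polynomial in $\log k$, given $k$, the state and the answer. Neither $U_k$ nor this algorithm depends on $e$.

*The program $e$.* Besides the four fields, $D$ contains the number $k$, states $q_0,\dots,q_\ell\in Q$, and a control state $p$ of $U_k$. It also contains the round number $n$ modulo $k$, and a flag that records whether $n\ge k/2$. In round $n=1,2,\dots$ the program $e$ updates this counter and then does the following.

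- If $i=\nu(n)<\ell$, it replaces $q_i$ by $\delta(q_{i-1},q_i,q_{i+1})$, where $q_{-1}$ is the content of *in*. In every round it then copies $q_0$ to *out*.
- If *instruction* is not empty, it advances $p$ according to *answer* and empties *instruction*.
- If $n\ge k/2$, it performs one step of the inner copy of $U_k$. If $p$ carries GET, it advances $p$ with the answer $q_{\ell-1}$. If $p$ carries $\mathrm{PUT}(q)$, it sets $q_\ell=q$ and advances $p$. If $p$ carries ADD, it writes this into *instruction*.

The text of $e$ does not depend on $k$. The data have $O(\log k)$ bits, and $e$ runs in time polynomial in $\log k$. We now fix $k=2^\ell$ so large that the record and the work space fit on the tape, and $T$ always halts within $\sqrt k$ steps.

*Initial contents.* Let $Y_j\in\{-1,1\}^k$ encode the record in which $q_0,\dots,q_\ell$ are the initial states of the cells $j\ell,\dots,(j+1)\ell$, the state $p$ is initial, $n=0$, and *instruction* is empty. Put

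$$
X_j=\sum_{i\ge0}\theta^iY_{j+i},\qquad\text{so that}\qquad X_j=Y_j+\theta X_{j+1}.
$$

The coordinates of $X_j$ have absolute value at most $1/(1-\theta)<2$. Write $U^{(j)}$ for $U_k$ started with the register vector $X_j$.

*Claim 1. However its GET instructions are answered, $U^{(j)}$ keeps its registers in $[-2,2]$ and acts on the decomposition (2) as described above. Its inner registers and the stored state $p$ follow a run of $U^{(j+1)}$.*

We use induction on the number $N$ of steps, for all $j$ at once. The case $N=0$ was just checked. During its first $N$ steps $U^{(j)}$ begins fewer than $N$ inner steps. By the induction hypothesis for $U^{(j+1)}$, the inner registers lie in $[-2,2]$ before and after each of them. Hence the bits $y_a$ are read correctly, all operations have their intended effect, and the registers stay below $1+2\theta$ in absolute value. This proves Claim 1.

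The steps of the chain that activate a cell of index at least $j\ell$ are the steps $nk^j$. Step $nk^j$ activates cell $j\ell+\nu(n)$.

*Claim 2. Suppose that in every odd round $n'\le n$, the GET of $U^{(j)}$ is answered by the left argument of cell $j\ell$ in step $n'k^j$. Then after round $n$ the stored $q_0,\dots,q_{\ell-1}$ are the states of the cells $j\ell,\dots,(j+1)\ell-1$ after step $nk^j$.*

We use induction on $n$, again for all $j$ at once. The only case that needs an argument is $\nu(n)=\ell-1$, in which $q_\ell$ is used. Then $n=mk+k/2$ for some $m\ge0$. If $m=0$, both $q_\ell$ and cell $(j+1)\ell$ are still in their initial state.

Let $m\ge1$. Round $h$ of the inner copy occupies the outer rounds $hk-k/2,\dots,hk+k/2-1$. So the inner copy has completed exactly $m<n$ rounds. For $h\le m$, its $h$th GET was answered by the state of cell $(j+1)\ell-1$ after step $(hk-k/2)k^j$. That cell is not active again until after step $hk^{j+1}$. The inner copy has therefore received the correct answers.

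By the induction hypothesis, its last PUT set $q_\ell$ to the state of cell $(j+1)\ell$ after step $mk^{j+1}$. This state is still current in step $nk^j<(m+1)k^{j+1}$. This proves Claim 2.

The required $N^-$-RAM loads $X_0$ and runs $U^{(0)}$, using one further register that holds $0$ for the sign tests. From the last PUT it knows the state of cell $0$. So it can serve the GET instructions from the real input and emit the prescribed outputs. Each step of the chain costs $O(k)$ steps, and $k$ is a constant.

For a uniform chain we have $Y_1=Y_2=\cdots$. Hence $X_0=Y_0+\frac{\theta}{1-\theta}Y_1$ has coordinates in $\mathbf Q(\sqrt2)$. ■

Together with Fact 2.2, the two theorems give our main result.

**Theorem 3.3** *For online digital computations the following hold.*

*(a) Step SNNs with algebraic time constants, step SNNs with time constants in $\mathbf Q(\sqrt2)$, and uniform chains are real-time equivalent.*

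*(b) Step SNNs with arbitrary real time constants and arbitrary chains are real-time equivalent.*

By Corollary 3.4 of [Maass 99], part (b) extends to piecewise monotone and continuous threshold functions.

For language recognition we let the input word be followed by an end marker. A *one-way* Turing machine reads its input online and has a separate work tape. We say that it has *advice* if its work tape carries a read-only track with a fixed infinite sequence. In space $S$ only the first $S$ symbols of this sequence can be reached.

**Corollary 3.4** *Let $S(n)\ge\log(n+2)$. Step SNNs with algebraic time constants decide in time $2^{O(S(n))}$ exactly the languages that one-way Turing machines decide in space $O(S(n))$. The same holds for real time constants and machines with advice. In particular, polynomial time corresponds exactly to one-way logarithmic space.*

**Proof** The first $t$ steps of a chain involve only $O(\log t)$ cells and a step counter with $O(\log t)$ bits. The initial states of the cells serve as advice. Conversely, a halting one-way machine with space $O(S)$ makes $2^{O(S)}$ steps. A chain executes each of them in $2^{O(S)}$ steps of its own. ■

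Theorem 4.3 of [Maass 99] gives a necessary condition for polynomial time: the words of length at most $n$ in the language must be accepted by a finite automaton with polynomially many states. Corollary 3.4 shows that this condition is not sufficient. Every unary language satisfies it. But a given machine with logarithmic space has only polynomially many behaviours on the unary words of length at most $n$, as its advice varies. Hence almost every unary language lies outside the class.

**Corollary 3.5** *Every step SNN with algebraic time constants can be simulated in linear time by a Turing machine with one work tape, which uses $O(\log t)$ squares for the first $t$ spikes.*

**Proof** Store in square $j$ the state of cell $j$ and bit $j$ of the step counter. Step $t$ of the chain then costs $O(\nu(t)+1)$ moves, and $\sum_{t'\le t}\nu(t')\le t$. ■

For algebraic time constants, dimension two over $\mathbf Q$ suffices. For real time constants no dimension suffices.

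**Corollary 3.6** *For every $d$ there is a step SNN that cannot be simulated in linear time by any step SNN whose time constants span a $\mathbf Q$-vector space of dimension at most $d$.*

**Proof** By Fact 2.2 it suffices to find, for every $d$, a chain that no $N^-$-RAM with at most $d$ independent constants simulates in linear time. Give each cell $j\ge1$ a string of $d^2+1$ random bits. Let the chain read no input and print these strings in order. It prints the first $j$ of them within $O(2^j)$ steps.

Fix an integer $C$ and a program that adds only numbers $\pm\beta_1,\dots,\pm\beta_{d'}$ with $d'\le d$. Its first $C2^j$ steps are determined by a model of radius $2C2^j$. By Claim 1 in the proof of Theorem 3.1, it has only $O(2^{d^2j})$ possible outputs in these steps as the independent numbers $\beta_i$ vary. So the probability that some choice of the $\beta_i$ reproduces the first $j$ strings in this time is $O(2^{-j})$, which tends to $0$. There are only countably many pairs of a program and an integer $C$. ■

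## 4 The Influence of the Choice of Time Constants

An irrational number $\beta$ is a *Liouville number* if for every $N$ there are integers $p$ and $q\ge2$ with $|\beta-p/q|<q^{-N}$. Algebraic numbers are not Liouville numbers, and the Liouville numbers have measure zero. We write $\{y\}$ for the fractional part of $y$, and $\|y\|$ for its distance from the nearest integer.

As in Corollary 4.2 of [Maass 99], every irrational $\beta$ provides counters: the value $n$ is represented by $\{n\beta\}$. Most irrational numbers provide more.

**Lemma 4.1** *Let $\beta$ be irrational and not a Liouville number, and let $\varepsilon>0$. An $N^-$-RAM with constants in $\mathbf Z+\mathbf Z\beta$ can maintain an array of bits $c_0,c_1,\dots$, initially zero, so that $c_j$ is read or overwritten in $O(2^{\varepsilon j})$ steps. The index $j$ is given in a counter.*

**Proof** We may assume $0<\beta<1$. For $h\ge1$ let $n_h$ be the least positive integer such that $\xi_h=\{n_h\beta\}$ lies in the open interval $(8^{-h},2\cdot8^{-h})$.

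By Dirichlet's theorem there is a positive $q\le8^h$ with $\|q\beta\|<8^{-h}$. The multiples of $q\beta$ move around the unit circle in steps of length $\|q\beta\|$. So one of the first $\lceil1/\|q\beta\|\rceil$ multiples falls into the interval. Since $\beta$ is not a Liouville number, $1/\|q\beta\|\le(2q)^{O(1)}$. Hence $n_h\le2^{O(h)}$.

The machine can add $\pm\{n\beta\}$ to a register in $O(n)$ steps. It builds up $\{n\beta\}$ in an auxiliary register by additions of $\beta$ and $-1$, and applies the same additions, or their negatives, to the target. It tests whether $\{n\beta\}$ lies in the interval by adding it $8^h$ times to an empty register and comparing with $1$ and $2$. It stops early if the sum exceeds $2$. By trying $n=1,2,\dots$ it finds $n_h$ in $2^{O(h)}$ steps.

A register now stores bits $b_1,b_2,\dots$ as the number $\sum_h b_h\xi_h$. We have

$$
\sum_{i>h}\xi_i<\tfrac27\,8^{-h}<\xi_h .
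$$

So $b_1,\dots,b_h$ can be recovered from a copy by successive comparison and subtraction. The bit $b_h$ is changed by adding $\pm\xi_h$. This takes $O(2^{Ch})$ steps, where $C$ depends only on $\beta$.

Finally take $m\ge C/\varepsilon$ such registers. Store $c_j$ as bit $\lfloor j/m\rfloor+1$ of register $j\bmod m$. ■

The following *memory task* detects this ability. A device has to store bits $c_0,c_1,\dots$, initially zero. Its input is a sequence of commands. Each command is a word $1^{2^j}$ followed by one of the three symbols *read*, *set to 0* and *set to 1*, and it refers to $c_j$. After a read command the device must output $c_j$ before it requests further input.

For a sequence $w$ of commands, let $\operatorname{time}(w)$ be the number of steps before the symbol following $w$ is requested. The task is solved *in linear time* if $\operatorname{time}(w)=O(|w|)$ for nonempty $w$.

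**Theorem 4.2** *For an irrational number $\beta$ the following are equivalent.*

1. *$\beta$ is not a Liouville number.*
2. *Every step SNN with algebraic time constants can be simulated in linear time by a step SNN with time constants in $\mathbf Q+\mathbf Q\beta$.*
3. *Some step SNN with time constants in $\mathbf Q+\mathbf Q\beta$ solves the memory task in linear time.*

**Proof** By Fact 2.2 we may argue with $N^-$-RAMs.

*1 implies 2.* By Theorem 3.3 it suffices to simulate a uniform chain. Store the state of cell $j$ and bit $j$ of the step counter in the $j$th block of the array from Lemma 4.1. The blocks have constant length, and the common initial state is encoded by zeros. For sufficiently small $\varepsilon$, step $t$ of the chain costs $O(2^{\nu(t)/2})$ steps. The claim follows from

$$
\sum_{t'\le t}2^{\nu(t')/2}\le\sum_{j\ge0}\frac{t}{2^j}\,2^{j/2}=O(t).
$$

*2 implies 3.* A machine with counters obtains $j$ from $1^{2^j}$ in $O(2^j)$ steps by repeated halving. So Lemma 4.1, applied to $\sqrt2$, solves the memory task in linear time with algebraic constants. Now apply 2.

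*3 implies 1.* Suppose that $\beta$ is a Liouville number and that an $N^-$-RAM $\mathcal M$ with constants in $\mathbf Q+\mathbf Q\beta$ solves the task with $\operatorname{time}(w)\le C|w|$, where $C$ is an integer. After rescaling, each constant has the form $m+n\beta$ with integers $m,n$ and $|n|\le\kappa$, for some fixed $\kappa\ge1$. Let $K$ be the number of ordered pairs of registers. The implied constants below depend only on $\mathcal M$.

Choose $\beta=p/q+\eta$ with $0<|\eta|<q^{-N}$, where $N$ is very large. Then $q$ is also as large as we wish. Put

$$
j_i=(4K)^{i+1}\lceil\log_2q\rceil\quad(0\le i\le K),\qquad J=j_K,\qquad T_j=4C\,2^j .
$$

Since $T_J\le q^{O(1)}$, we may assume that $2\kappa T_J|\eta|<1/(2q)$.

We first remove the amortization. For $c\in\{0,1\}^J$, consider the inputs $w$ that write $c$ into $c_0,\dots,c_{J-1}$ and then continue with read commands only. The integer $\operatorname{time}(w)-2C|w|$ is negative, so it attains a maximum among these inputs. Let $\gamma_c$ be the configuration of $\mathcal M$ after a maximizing input.

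From $\gamma_c$, every further sequence $u$ of read commands is served within $2C|u|$ steps. In particular, for each $j\le J$ the bits $c_0,\dots,c_{j-1}$ can be read out in $T_j$ steps, by an input that does not depend on $c$. These bits are therefore determined by the control state of $\gamma_c$ and the signs of the numbers

$$
x_a-x_b-m-n\beta,\qquad m\in\mathbf Z,\quad |n|\le2\kappa T_j. \tag{3}
$$

Write $x_a-x_b=l_{ab}/q+\eta z_{ab}$, with an integer $l_{ab}$ and a real $z_{ab}$ such that $|\eta z_{ab}|\le1/(2q)$. As the registers are bounded, $l_{ab}$ has $O(q)$ possible values. The number (3) equals

$$
\frac{l_{ab}-mq-np}{q}+\eta\,(z_{ab}-n),
$$

and the second term has absolute value less than $1/q$. So its sign is determined by $l_{ab}$ and by the position of $z_{ab}$ relative to the integers $n$ with $|n|\le2\kappa T_j$.

Call the pair $(a,b)$ *$j$-critical* if

$$
2^{j/(2K)}<|z_{ab}|\le2\kappa T_j .
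$$

If a pair is not $j$-critical, then $z_{ab}$ has one of $O(2^{j/(2K)})$ positions. Thus the configurations $\gamma_c$ without a $j$-critical pair account for only $O(q^K2^{j/2})$ prefixes $c_0\dots c_{j-1}$. For $j=j_i$, the corresponding strings $c$ form a fraction $O(q^K2^{-j/2})\le O(q^{-K})$ of $\{0,1\}^J$.

For large $q$, some $\gamma_c$ therefore has a $j_i$-critical pair for each of the $K+1$ indices $i$. But for large $q$ we also have

$$
2^{j_{i+1}/(2K)}=2^{2j_i}\ge2\kappa T_{j_i},
$$

so no pair is critical for two different indices. There are only $K$ pairs, a contradiction. ■

**Corollary 4.3** *A step SNN with time constants in $\mathbf Q(\sqrt2)$ solves the memory task in linear time. No multicounter machine does, whatever its number of counters.*

**Proof** The first assertion is Theorem 4.2 for $\sqrt2$. A multicounter machine can be simulated in real time with constants in $\mathbf Z+\mathbf Z\beta$ for any irrational $\beta$. Take $\beta$ to be a Liouville number and apply Theorem 4.2 again. ■

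We finally return to the comparison of two strings $w\#w'$. By Corollary 4.4 of [Maass 99], no choice of parameters solves this problem in polynomial time on all inputs. Fingerprinting [Freivalds 77] suggests that a random choice will work on any given input. With the array of Lemma 4.1 and tree hashing in the style of [Wegman 81], this is possible even in linear time.

**Theorem 4.4** *For every $\rho>0$ there are a number $m$ and a family of step SNNs $\mathcal N_\alpha$, $\alpha\in[0,1)^m$, with the following properties.*

1. *All $\mathcal N_\alpha$ arise from one $N^-$-RAM program, whose constants are $\alpha_1,\dots,\alpha_m$ and fixed elements of $\mathbf Q(\sqrt2)$.*
2. *Every $\mathcal N_\alpha$ runs in linear time and accepts all inputs $w\#w$ with $w\in\{0,1\}^*$.*
3. *For any fixed $w\ne w'$, the network $\mathcal N_\alpha$ accepts $w\#w'$ with probability at most $\rho$ when $\alpha$ is chosen uniformly.*

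**Proof** Digit $h$ of the binary expansion of $\alpha_a$ is $1$ exactly if $\{2^{h-1}\alpha_a\}\ge\frac12$. It can therefore be found in $O(2^h)$ steps. Interleaving the digits of $\alpha_1,\dots,\alpha_m$ gives a sequence of independent fair bits in which bit $j$ costs $O(2^{j/m})$ steps.

For $i\ge0$ let $s_i=2\cdot3^{i+i_0}$ and $L_i=2^{s_i/2}$. Choose the constant $i_0$ so that $\sum_i2^{-s_i/2}\le\rho$. Represent the field $F_i$ with $2^{s_i}$ elements by the polynomial $X^{s_i}+X^{s_i/2}+1$, which is irreducible over $\mathrm{GF}(2)$ ([van Lint 99], Theorem 1.1.28). Let $r_i\in F_i$ consist of the random bits with indices $s_i,\dots,2s_i-1$. The $r_i$ are independent and uniform.

Level $i$ of the algorithm has an accumulator $h_i\in F_i$, initially zero, a counter modulo $L_i$, and room for a saved value. These are kept at positions $O(s_i)$ of the array from Lemma 4.1. Level $0$ receives the input bits. When level $i$ receives a symbol $u$, it replaces $h_i$ by $h_ir_i+u$. After every $L_i$ symbols it passes $h_i$, padded with zeros, to level $i+1$ and resets $h_i$ to zero.

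At the symbol $\#$, each level that has received a symbol saves its accumulator, and resets the accumulator and the counter. At the end the machine accepts if $|w|=|w'|$ and all these levels again hold their saved values. The lengths are compared with a counter. Clearly $w\#w$ is accepted.

For small $\varepsilon$ and large $m$, one symbol costs $O(2^{s_i/12})$ steps at level $i$. On an input of length $n$, a level $i\ge1$ receives at most $n/L_{i-1}=n2^{-s_i/6}$ symbols. Saving and comparing cost no more than a constant number of additional symbols at each level in use. So the total time is $O(n)$.

Now let $w\ne w'$ have the same length. The two sequences that level $i$ receives have the same length and depend only on $r_0,\dots,r_{i-1}$. Suppose they differ, and consider the first block of at most $L_i$ symbols in which they do. The two accumulated values for this block are the values at $r_i$ of distinct polynomials of degree less than $L_i$. They coincide with probability at most $L_i/2^{s_i}=2^{-s_i/2}$.

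If they do not coincide, there are two possibilities. Either the block is the incomplete last one, and the machine rejects, or the sequences received by level $i+1$ differ. Only finitely many levels receive any symbol. Hence the machine accepts with probability at most $\sum_i2^{-s_i/2}\le\rho$. ■

## 5 Conclusion

For online digital input, noise-free networks with piecewise constant pulses and thresholds have an exact description in terms of finite automata. They are chains of automata with geometrically decreasing speeds. With algebraic time constants the chain is uniform, and one quadratic irrational already yields the full power. Thus these networks are stronger than counter machines in linear time, while in polynomial time they remain within one-way logarithmic space, with advice in the case of real time constants.

The Diophantine properties of the time constants matter. A Liouville number behaves over long ranges of scales like a rational number with a few counters attached. Every other irrational number provides memory at all scales.

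For a general non-Liouville number we have obtained only a linear-time simulation, because the real-time construction relies on the identity (1). We leave open whether statement 2 of Theorem 4.2 holds in real time for every such number.

## References

[Balcázar 97] J. L. Balcázar, R. Gavaldà, H. T. Siegelmann. (1997) Computational power of neural networks: a characterization in terms of Kolmogorov complexity. *IEEE Transactions on Information Theory* 43, 1175–1183.

[Durand 12] B. Durand, A. Romashchenko, A. Shen. (2012) Fixed-point tile sets and their applications. *Journal of Computer and System Sciences* 78, 731–764.

[Fischer 68] P. C. Fischer, A. R. Meyer, A. L. Rosenberg. (1968) Counter machines and counter languages. *Mathematical Systems Theory* 2, 265–283.

[Freivalds 77] R. Freivalds. (1977) Probabilistic machines can use less running time. *Proc. of the IFIP Congress*, 839–842.

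[Gács 86] P. Gács. (1986) Reliable computation with cellular automata. *Journal of Computer and System Sciences* 32, 15–78.

[Koutník 14] J. Koutník, K. Greff, F. Gomez, J. Schmidhuber. (2014) A clockwork RNN. *Proc. of the 31st International Conference on Machine Learning*, 1863–1871.

[Lenstra 82] A. K. Lenstra, H. W. Lenstra, L. Lovász. (1982) Factoring polynomials with rational coefficients. *Mathematische Annalen* 261, 515–534.

[Lenstra 83] H. W. Lenstra. (1983) Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8, 538–548.

[Maass 96] W. Maass. (1996) Lower bounds for the computational power of networks of spiking neurons. *Neural Computation* 8, 1–40.

[Maass 99] W. Maass, B. Ruf. (1999) On computation with pulses. *Information and Computation* 148, 202–218.

[Muroga 61] S. Muroga, I. Toda, S. Takasu. (1961) Theory of majority decision elements. *Journal of the Franklin Institute* 271, 376–418.

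[van Lint 99] J. H. van Lint. (1999) Introduction to Coding Theory, 3rd edition. *Springer*.

[Vitányi 85] P. M. B. Vitányi. (1985) An optimal simulation of counter machines. *SIAM Journal on Computing* 14, 1–33.

[Wegman 81] M. N. Wegman, J. L. Carter. (1981) New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences* 22, 265–279.
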